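# Extended Cone-Like Domains That Cover All Binary Inputs, for Any Set of up to $(1/7-o(1))n$ Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**— *Niijima proved that the cone-like domains of a single layer sigmoid network are domains of attraction, and that feedback extends them. His theorems leave the size of the extended domains open. We show that, for every set of $m$ binary patterns of length $n$ with $7m+7\lceil\log_2(n+1)\rceil+13\le n$, there are weights for which these domains contain all binary inputs. After $O(n^2)$ synchronous steps, each binary input is recognized as a stored pattern whose distance from it is minimal up to $O(m+\log n)$. No hidden units are used, and the patterns need not be random, independent or separated. If $m=o(n)$ and the minimum distance $d$ satisfies $d/\log m\to\infty$, the network corrects $(1/2-o(1))d$ arbitrary bit errors, which is asymptotically optimal. The linear bound on $m$ is optimal up to a constant factor among networks satisfying the associative and invariance conditions. The weights are large and nonsymmetric, and include self-connections.*

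**Keywords**—Cone-like domains, Extended domains of attraction, Autoassociative memory networks, Spurious memories, Nearest pattern recall.

## 1. INTRODUCTION

An autoassociative memory should store whatever patterns it is given, and should lead each input to a nearby stored pattern. We study how far both demands can be met by a single layer of $n$ units, one for each component of a pattern.

Most results on recall concern random patterns. Correlation recording stores on the order of $n/\log n$ of them exactly (McEliece et al., 1987). Komlós and Paturi (1988) proved that it corrects $0.024n$ arbitrary errors when $m<n/(4\log n)$. For $m$ proportional to $n$, it leaves residual errors (Newman, 1988; Komlós & Paturi, 1988). Recent capacity estimates for this rule and its relatives are given by Stojnic (2024, 2026). Without self-connections, optimal weights make about $2n$ random patterns fixed (Cover, 1965; Gardner, 1988). The resulting domains were studied with the methods of statistical physics by Kepler and Abbott (1988).

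Projection and spectral rules store any linearly independent patterns, but do not exclude spurious memories (Kanter & Sompolinsky, 1987; Venkatesh & Psaltis, 1989). Stronger guarantees are known for specially structured patterns (Hillar & Tran, 2014; Chaudhuri & Fiete, 2017), for higher order interactions (Demircigil et al., 2017), and for networks with an additional unit for each pattern (Lippmann, 1987; Baum et al., 1988).

Our starting point is Niijima (1996). For arbitrary patterns and suitably saturated units, his Theorems 2 and 4 show that each cone-like domain is attracted to a fixed point and generates an increasing sequence of extended domains. They do not say how far this sequence reaches. Their hypotheses hold, for instance, for a network having only strong self-connections, which corrects no bit error. In his simulations, some noisy inputs end in spurious memories.

We prove that the weights can be chosen so that his hypotheses hold and the extended domains also cover all binary inputs. On these inputs the domains agree with the Voronoi cells of the patterns, up to an error $O(m+\log n)$ in the distances. The only assumption on the patterns is a bound $m\le(1/7-o(1))n$. We know of no earlier result giving global recall, or a nearly optimal radius of attraction, for arbitrary sets of this size in a network with pairwise connections and no hidden units. The price is large nonsymmetric weights, self-connections and $O(n^2)$ synchronous steps.

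Section 2 reviews the cone-like domains, and Section 3 constructs the weights. Section 4 analyzes recall and proves the main result, Theorem 2. Section 5 shows that it fails for some sets of at most $4n$ patterns. Section 6 states the limitations.

## 2. CONE-LIKE DOMAINS OF STORED PATTERNS

The network is the map $\varphi=(\varphi_1,\dots,\varphi_n)$, where

$$\varphi_i(x)=f(W_i\cdot x-\theta_i),\qquad f(t)=\frac1{1+\exp(-t)}. \tag{1}$$

Let $0<\varepsilon<1/2$ and $0<\rho<1$, and put

$$\alpha=\ln\frac{1-\varepsilon}{\varepsilon},\qquad \delta=\varepsilon^{1-\rho},\qquad L=\max_i\|W_i\|_1 .$$

A vertex $v\in\{0,1\}^n$ satisfies the *associative condition* if $\|\varphi(v)-v\|_\infty\le\varepsilon$, that is,

$$(2v_i-1)(W_i\cdot v-\theta_i)\ge\alpha,\qquad i=1,\dots,n. \tag{2}$$

Its cone-like domain and its extended domains are

$$D_\rho(v)=\{x\mid (2v_i-1)W_i\cdot(x-v)\ge-\rho|W_i\cdot v-\theta_i|\ \text{ for all } i\},$$

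$$D_\rho^q(v)=\{x\mid\varphi^q(x)\in D_\rho(v)\},\qquad q=0,1,\dots.$$

Niijima centers the extended domains at the fixed point near $v$. For us it is more convenient to use $v$ itself. Let $N(v)=\{x\in[0,1]^n\mid\|x-v\|_\infty\le\delta\}$. We call

$$\delta<1/2,\qquad \delta L<\rho\alpha \tag{3}$$

the *invariance condition*. Its second inequality follows from hypothesis (32) of Niijima (1996). The next lemma is a version of his Theorems 1, 2 and 4 in the maximum norm.

**LEMMA 1.** Assume (2) and (3). Then

$$\varphi(D_\rho(v))\subset N(v)\subset D_\rho(v).$$

The domains $D^q_\rho(v)$ increase with $q$, and those of different vertices satisfying (2) are disjoint. If also $\delta L<1$, then $\varphi$ is a contraction of $D_\rho(v)$, and $\bigcup_qD_\rho^q(v)$ is the entire basin of its fixed point.

*Proof.* Since $\varepsilon^{1-\rho}+(1-\varepsilon)^{1-\rho}\ge1$, we have

$$f(-(1-\rho)\alpha)=\frac{\varepsilon^{1-\rho}}{\varepsilon^{1-\rho}+(1-\varepsilon)^{1-\rho}}\le\delta. \tag{4}$$

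On $D_\rho(v)$ we have $(2v_i-1)(W_i\cdot x-\theta_i)\ge(1-\rho)\alpha$, so (4) gives the first inclusion. On $N(v)$ we have $|W_i\cdot(x-v)|\le\delta L<\rho\alpha$, so $N(v)$ lies in the interior of $D_\rho(v)$. The extended domains therefore increase. Their disjointness follows from that of the boxes $N(v)$.

Finally, $f'(t)\le f(-|t|)$. Hence $\varphi$ has Lipschitz constant at most $\delta L$ in the maximum norm on the closed convex set $D_\rho(v)$. If $\delta L<1$, the contraction mapping theorem applies. The fixed point is interior to $D_\rho(v)$, so every orbit converging to it enters $D_\rho(v)$. ■

## 3. LEARNING ALGORITHM

Let $x^1,\dots,x^m\in\{0,1\}^n$ be distinct. We put

$$k=\lceil\log_2(n+1)\rceil,\qquad p=7m+7k+13, \tag{5}$$

and assume $p\le n$. Choose any set $P$ of $p$ coordinates, and let $Y$ be its complement. We call $Y$ the *display*. For real vectors, $d(x,x')$ is the number of coordinates in which they differ, and $d_Y(x,x')$ counts only those in $Y$. Restrictions to sets of coordinates are written $x_Y$, $x_P$, and so on.

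Until Theorem 2 we use the variables $s=2x-1$, with patterns $s^\nu\in\{\pm1\}^n$. We construct affine functions $u_i$, nonzero at every vertex, and thus a threshold network $\Phi_i(s)=\operatorname{sgn}u_i(s)$.

The plan is to use the units of $P$ temporarily as working memory. They find the pattern nearest to the display, correct the display bit by bit, and finally take their own values in that pattern. Comparison units for individual patterns (Lippmann, 1987; Baum et al., 1988) and control by a counter (Orponen, 1996) are familiar when hidden units are available. Here there are two further difficulties. The working units must rest at arbitrary prescribed values in every pattern, and the input may put them in any initial state.

### 3.1. Priority lists

For affine functions $g_1,\dots,g_l$, let $\operatorname{lex}[g_1,\dots,g_l]$ denote an affine function whose sign at each vertex is that of the first nonzero $g_j$. The sum $\sum_jM^{l-j}g_j$ has this property for large $M$. If the $g_j$ take integer values of modulus less than $M$ at the vertices, that $M$ suffices. This is the standard representation of a decision list by a threshold unit.

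A *subcube* $Q$ is obtained by fixing some coordinates. The number $d(s,Q)$ of these constraints violated by a vertex $s$ is affine in $s$. A *shell* is a set $Q\setminus Q'$, where $Q'\subset Q$ are subcubes; it may be empty. For a subcube or shell $E$, define

$$g_E=\begin{cases}\operatorname{lex}[-d(s,Q),\,1],&E=Q,\\ \operatorname{lex}[-d(s,Q),\,d(s,Q'),\,-1],&E=Q\setminus Q'.\end{cases}$$

Then $g_E$ is positive on $E$ and negative at all other vertices.

### 3.2. Groups of units

Choose $B_0\subset P$ so that the columns $(s_i^1,\dots,s_i^m)$, $i\in B_0$, form a basis for the span of the columns indexed by $P$. Enlarge $B_0$ to a set $B\subset P$ of size $m+1$, and choose $i_0\in B\setminus B_0$. Divide $P\setminus B$ into sets of sizes

$$|T_1|=2m+1,\qquad |T_2|=m+2,\qquad |T_3|=m,\qquad |H|=2m+7k+9 .$$

The units of $T=T_1\cup T_2\cup T_3$ are *sensors*, and those of $H$ are *work units*. Put $G=B\cup T$.

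Define $z\in\{\pm1\}^P$ to agree with $s^1$ on $G\setminus\{i_0\}$, to differ from it at $i_0$, and to equal $-1$ on $H$. The computation will take place in the subcube

$$Z=\{s\mid s_G=z_G\}.$$

Subtract from $s_{i_0}$ its expression in terms of the basis $B_0$. The resulting linear form in $s_B$ vanishes at every pattern but not at $z$. Hence $z_B\ne\pm s_B^\nu$ for all $\nu$. By adding multiples of this form to the basis expressions of the other columns, we obtain homogeneous linear forms $\ell_i$ in $s_B$, for $i\in T\cup H$, such that

$$\ell_i(s^\nu)=s_i^\nu\ \text{ for all }\nu,\qquad \ell_i(z)=\begin{cases}z_i,&i\in T,\\0,&i\in H.\end{cases} \tag{6}$$

### 3.3. Sensors

The sensors must react to states that are neither patterns nor in $Z$. Each sensor will react by changing its value in one prescribed direction only. We therefore need to cover these states by sets on which the value of the responsible sensor is known.

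Let $\mathcal F_0$ consist of the $m+1$ disjoint subcubes $Z,\{s^1\},\dots,\{s^m\}$. Each fixes all coordinates in $G$.

**LEMMA 2.** Let a subcube $Q$ contain all members of a family $\mathcal F\subset\mathcal F_0$ of size $l\ge1$. Let $S\subset G$ have size $2l-1$. Then there are shells $E_*$ and $E_i$, and signs $\sigma_i$, for $i\in S$, such that

$$Q\setminus\bigcup\mathcal F=E_*\cup\bigcup_{i\in S}E_i,\qquad E_i\subset\{s\mid s_i=\sigma_i\}.$$

*Proof.* We use induction on $l$.

Suppose first that all members of $\mathcal F$ have the same values $\sigma_i$, $i\in S$. This includes the case $l=1$. Let $Q'$ be the part of $Q$ having these values, and put $E_*=Q\setminus Q'$.

Any two or more members of $\mathcal F_0$ have a coordinate that is fixed in each of them and takes both values among them. Indeed, if $Z$ is among them, such a coordinate exists in $B$; otherwise they are distinct vertices. Splitting repeatedly along such coordinates partitions $Q'$ into $l$ subcubes, each containing exactly one member of $\mathcal F$. Removing that member from each subcube leaves $l$ shells inside $Q'$. Assign them to distinct elements of $S$, and let the remaining $E_i$ be empty.

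Otherwise, some $j\in S$ takes both values on $\mathcal F$. It divides $Q$ into subcubes $Q^\pm$, on which $s_j=\pm1$, containing $l^\pm\ge1$ members. Divide $S\setminus\{j\}$ into sets of sizes $2l^+-1$ and $2l^--1$, and apply the induction hypothesis to both halves. Two shells $E_*^\pm\subset Q^\pm$ remain unassigned. Put $E_j=E_*^+$, $\sigma_j=1$ and $E_*=E_*^-$. ■

We give each sensor $i$ a set $E_i$, a sign $\sigma_i$ and a word $v^i\in\{\pm1\}^P$.

- For $i\in T_1$, take $E_i$ and $\sigma_i$ from Lemma 2, applied to the whole cube, $\mathcal F_0$ and $S=T_1$. Put $v^i=z$. The shell $E_*$ is left over.
- For $i\in T_2$, put $E_i=E_*$ and $v^i=z$. The $m+2$ forms $\ell_i$, $i\in T_2$, involve only $m+1$ variables, so they satisfy a nontrivial relation $\sum\lambda_i\ell_i=0$. Put $\sigma_i=1$ if $\lambda_i\ge0$, and $\sigma_i=-1$ otherwise.
- For the $\nu$-th element $i$ of $T_3$, put $E_i=Z\cap\{s\mid s_Y=s_Y^\nu\}$, $\sigma_i=z_i$ and $v^i=s_P^\nu$.

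The *flag* of sensor $i$ is the linear form

$$r_i(s)=\sigma_i(\ell_i(s)-s_i).$$

A vertex is *flagged* if some flag is nonzero there. By (6), all flags vanish when $s_G$ is $\pm z_G$ or $\pm s_G^\nu$. Linear checks vanishing on the patterns were also used, in a network with separate constraint units, by Salavati and Karbasi (2012).

### 3.4. Work units

We name the work units by their $0/1$ values $(1+s_i)/2$. They consist of

- two clock bits $e_1,e_2$;
- bits $c_l,\tilde c_l,\gamma_l$ for $0\le l\le2k+1$;
- an address register $A$ of $k+1$ units;
- bits $a_\nu,b_\nu$ for $1\le\nu\le m$.

Their number is $2+(6k+6)+(k+1)+2m=|H|$. Put $c=\sum_l2^lc_l$ and $\tau(c)=\sum_{l=1}^k2^{l-1}c_l$, and likewise for $\tilde c$. We call $(c_{k+1},\dots,c_{2k+1})$ the *address part* of $c$.

In the following program, a prime denotes the next value, brackets denote truth values, and $\gamma_{-1}=1$:

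$$\begin{aligned}
&(e_1',e_2')=(e_2,1-e_1),\\
&\tilde c_l'=c_l,\qquad \gamma_l'=c_0c_1\cdots c_l,\qquad c_l'=[\tilde c_l+\gamma_{l-1}-2\gamma_l\ge1],\\
&A\text{ copies the address part of }\tilde c,\\
&a_\nu'=[d_Y(s,s^\nu)<\tau(c)],\\
&b_\nu'=[e_1=e_2=1,\ \ a_1=\dots=a_m=0,\ \ d_Y(s,s^\nu)\le\tau(\tilde c)].
\end{aligned} \tag{7}$$

The clock runs through $00,01,11,10$, which we call phases $0,1,2,3$. The bits $\gamma_l$ are carries, so two consecutive steps of (7) add $1$ to $c$ modulo $2^{2k+2}$, whatever the initial state. After any step of (7), the vector $b$ can be nonzero only in phase 3.

Each rule is a subcube condition, an inequality between integer-valued affine functions, or the conjunction of the two. Thus the rule for $i\in H$ is given by the sign of an affine function $\pi_i$ that is nonzero at all vertices. For $b_\nu$, for example, take $\operatorname{lex}[-d(s,Q),\ \tau(\tilde c)-d_Y(s,s^\nu)+1/2]$, where $Q$ expresses the conditions on $e$ and $a$.

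### 3.5. The weights

Fix an order on $T$. For $j\in P$, let $\mathcal R_j$ be the list $(v_j^ir_i)_{i\in T}$ in this order. Define

$$u_j=\begin{cases}
\operatorname{lex}[\mathcal R_j,\ s_j],&j\in B,\\
\operatorname{lex}[\mathcal R_j,\ s_j-\sigma_j,\ -\sigma_jg_{E_j}],&j\in T,\\
\operatorname{lex}[\mathcal R_j,\ \ell_j,\ \pi_j],&j\in H.
\end{cases} \tag{8}$$

The cube $\{\pm1\}^A$ has $2^k>n\ge|Y|+m$ antipodal pairs. We can therefore choose words $\omega^j\in\{\pm1\}^A$, $j\in Y$, from distinct pairs, none of which contains any $s_A^\nu$. Define

$$u_j=(k+1)s_j+\omega^j\cdot s_A+h_j,\qquad j\in Y. \tag{9}$$

Here $h_j$ is a positive multiple of $\operatorname{lex}[b_1s_j^1,\dots,b_ms_j^m,s_j]$, scaled so that $|h_j|\le1/2$ on $[-1,1]^n$.

The construction uses Gaussian elimination, the splittings of Lemma 2, and lists of length $O(m)$. After clearing denominators in each list, we see that the $u_j$ have rational coefficients of polynomial bit length and can be computed in polynomial time.

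## 4. AUTOASSOCIATIVE MEMORY NETWORK

We begin with the display. If $s\in[-1,1]^n$, $j\in Y$ and $s_j=\pm1$, then (9) gives

$$s_ju_j(s)=\|s_A+s_j\omega^j\|_1+s_jh_j(s). \tag{10}$$

At a vertex, the norm in (10) is either $0$ or at least $2$. This yields the following rule.

*Display rule.* If $s_A=-s_j\omega^j$ and $b\ne0$, unit $j$ takes the value $s_j^\nu$ for the least $\nu$ with $b_\nu=1$. Otherwise it keeps its value. In particular, at most one display unit changes in any step.

The display is *complete* if $s_Y=s_Y^\nu$ for some $\nu$. A vertex is *stray* if it is unflagged, is outside $Z$, and is not a pattern. It is *ready* if it lies in $Z$, is in phase 0, and has $b=0$. Every vertex with $s_P=z$ is ready.

**LEMMA 3.**

(i) Every pattern is fixed by $\Phi$.

(ii) If $s$ is flagged and $r_i(s)$ is its first nonzero flag, then $\Phi(s)_P=\operatorname{sgn}(r_i(s))\,v^i$, and $\Phi(s)$ is unflagged.

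(iii) If $s$ is stray, then $\Phi^2(s)_P=z$.

(iv) If $s\in Z$, the work units follow (7). If its display is incomplete, then $\Phi(s)\in Z$. If its display is complete, then $\Phi^2(s)_P=s_P^\mu$ for some $\mu$ with $s_Y^\mu=s_Y$.

*Proof.* Assertion (ii) follows from (8), since all flags vanish at the words $\pm v^i$.

Let $s$ be unflagged. By (8), the units of $B$ keep their values, and sensor $i$ changes exactly when $s\in E_i$ and $s_i=\sigma_i$. Consequently,

$$r_i(\Phi(s))=\begin{cases}2,&\text{if sensor } i\text{ changes},\\0,&\text{otherwise}.\end{cases} \tag{11}$$

A pattern $s^\nu$ is unflagged and belongs to no $E_i$. Its work units are fixed by (6), and its display is fixed by the choice of the $\omega^j$. This proves (i).

Suppose $s$ is stray. By Lemma 2, either a sensor in $T_1$ changes, or $s\in E_*$. In the latter case,

$$\sum_{i\in T_2}\lambda_is_i=\sum_{i\in T_2}\lambda_i\ell_i(s)=0.$$

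Not all terms vanish, so some $\lambda_is_i$ is positive. For that sensor $s_i=\sigma_i$, and it changes. No sensor in $T_3$ changes, because $s\notin Z$. Now (11) and (ii) give (iii).

If $s\in Z$, all flags vanish, and so do the $\ell_j$ with $j\in H$. Thus (7) applies. No sensor in $T_1\cup T_2$ changes, and the $\mu$-th sensor in $T_3$ changes exactly when $s_Y=s_Y^\mu$. Together with (11) and (ii), this proves (iv). ■

We next bound the damage caused by an arbitrary initial state of $P$. Write $s(t)=\Phi^t(s)$.

**LEMMA 4.** For every vertex $s$ there is $t\le7$ such that $s(t)$ is ready or is a pattern, and $d_Y(s,s(t))\le4$.

*Proof.* For a pattern take $t=0$, and for a stray vertex take $t=2$. If $s$ is flagged, then $s(1)_P$ is $z$, $-z$ or some $\pm s_P^\mu$. In the first case $s(1)$ is ready. In the others it is unflagged and outside $Z$, so it is a pattern or is stray. At most three steps are needed, each changing at most one display unit.

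It remains to consider $s\in Z$. Let $t_1\in\{1,2,3,4\}$ be the first positive time at which the clock, following (7), would be in phase 0. If the display is incomplete at times $0,\dots,t_1-1$, then $s(t_1)$ is ready and we are done.

Otherwise, let $t_2\le3$ be the first time at which the display is complete. By Lemma 3(iv), $s(t_2+2)$ is a pattern or is stray. The values of the work units at times $1,\dots,t_2+1$ come from (7), so $b\ne0$ at no more than one of these times. Allowing also for time 0, the display changes at most twice up to time $t_2+2$. At most two further steps are needed. ■

**THEOREM 1.** Assume $p\le n$. The fixed points of $\Phi$ in $\{\pm1\}^n$ are exactly the patterns. Every vertex $s$ reaches, within $32n^2+8n+9$ steps, a pattern $s^\nu$ satisfying

$$d_Y(s,s^\nu)\le\min_\mu d_Y(s,s^\mu)+8. \tag{12}$$

*Proof.* Suppose $s(t)$ is ready and has an incomplete display $y$. We call the next four steps a *round*. Since $b=0$ at times $t,t+1,t+2$, the display equals $y$ through time $t+3$. Hence all four steps follow (7), and $s(t+4)$ is ready.

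Let $c$ be the counter value at time $t+1$, and put $\Delta=\min_\mu d_Y(y,s^\mu)$. At time $t+2$ we have $\tilde c=c$, and all $a_\mu$ vanish exactly when $\tau(c)\le\Delta$. At time $t+3$ the register $A$ holds the address part of $c$, and

$$b_\mu=1\quad\Longleftrightarrow\quad \tau(c)=\Delta=d_Y(y,s^\mu).$$

Let $\nu$ be the least index with $d_Y(y,s^\nu)=\Delta$. By the display rule, unit $j$ changes in this round exactly when

$$y_j\ne s_j^\nu,\qquad s_A(t+3)=s_j^\nu\omega^j,\qquad\tau(c)=\Delta. \tag{13}$$

Such a change decreases the distance to $s^\nu$ by one, and decreases no other distance by more than one. Thus $\nu$ is the same in all subsequent rounds, and correct display units stay correct.

From one round to the next, $c$ increases by $2$ modulo $2^{2k+2}$. Any $2^{2k+1}+2^k$ consecutive rounds therefore contain, for each address, a run of $2^k$ rounds with that address and with $\tau(c)=0,1,\dots,2^k-1$. During the run with address $s_j^\nu\omega^j$, no display unit other than $j$ can change. If $j$ is wrong when the run starts, $\Delta$ stays constant until $j$ changes. Since $\Delta\le n<2^k$, condition (13) occurs during the run.

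Consequently, within $2^{2k+1}+2^k\le8n^2+2n$ rounds, we reach a ready state with display $s_Y^\nu$.

At any ready state with complete display, $b$ vanishes both there and at the next state. The display is thus unchanged for two steps, and Lemma 3(iv) shows that a pattern with this display is then reached. With Lemma 4, the total number of steps is at most $7+4(8n^2+2n)+2$.

The final pattern minimizes $d_Y$ from the state supplied by Lemma 4. That state differs from $s$ in at most four display units, so the triangle inequality gives (12). The assertion on fixed points now follows from Lemma 3(i). ■

We return to the sigmoid network. In the main theorem, the finite set $\Gamma$ allows for gray inputs, such as all images with ten gray levels.

**THEOREM 2.** Let $x^1,\dots,x^m\in\{0,1\}^n$ be any distinct patterns such that

$$p=7m+7\lceil\log_2(n+1)\rceil+13\le n.$$

Let $Y$ be any set of $n-p$ coordinates. Fix $0<\rho<1$, $\eta>0$, and a finite set $\Gamma$ with $\{0,1\}^n\subset\Gamma\subset[0,1]^n$. For every sufficiently small $\varepsilon$, there is a network (1) with the following properties for all $q\ge33n^2$.

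(a) The vertices satisfying (2) are exactly the stored patterns. Condition (3) and $\delta L<1$ hold, so each $D_\rho(x^\nu)$ is a domain of attraction on which $\varphi$ is contractive.

(b) The domains $D_\rho^q(x^\nu)$ are disjoint. Their union contains $\Gamma$, and contains a subset of $[0,1]^n$ of volume at least $1-\eta$.

(c) If $x\in\{0,1\}^n\cap D_\rho^q(x^\nu)$, then

$$d_Y(x,x^\nu)\le\min_\mu d_Y(x,x^\mu)+8,\qquad d(x,x^\nu)\le\min_\mu d(x,x^\mu)+p+8.$$

(d) If $x\in\Gamma$ and $2d_Y(x,x^\nu)+10<d_Y(x^\mu,x^\nu)$ for all $\mu\ne\nu$, then $x\in D_\rho^q(x^\nu)$.

*Proof.* We use the usual approximation of threshold units by sigmoid units of high gain. Put

$$U_i(x)=K\bigl(u_i(2x-1)+\zeta\bigr).$$

First choose $\zeta$, with $|\zeta|<1/2$, so that no sign at a vertex is changed and no $U_i$ vanishes on $\Gamma$. The zero sets of the $U_i$ have volume zero. We can therefore choose $K>0$ so large that

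$$\Omega=\{x\in[0,1]^n\mid |U_i(x)|\ge1\ \text{ for all } i\}$$

contains $\Gamma$ and has volume at least $1-\eta$. Let $\Psi_i(x)=[U_i(x)>0]$. On vertices, $\Psi$ is $\Phi$ written in $0/1$ coordinates.

Define the weights and thresholds by

$$W_i\cdot x-\theta_i=\alpha U_i(x).$$

Then $L=\alpha\Lambda$, where $\Lambda=\max_i\|\nabla U_i\|_1$ does not depend on $\varepsilon$. For small $\varepsilon$ we have $\delta<1/2$, $\delta\Lambda<\rho$ and $\delta\alpha\Lambda<1$. A vertex satisfies (2) exactly when it is fixed by $\Psi$. Theorem 1 and Lemma 1 now give (a).

If $x\in\Omega$, then $\varphi(x)\in N(\Psi(x))$. If $v$ is a vertex and $x\in N(v)$, then $U_i(x)$ has the sign of $U_i(v)$ and modulus at least $1-\rho$. By (4), $\varphi(x)\in N(\Psi(v))$. Induction yields

$$\varphi^q(x)\in N(\Psi^q(x)),\qquad x\in\Omega,\quad q\ge1.$$

Since $n\ge p>10$, we have $32n^2+8n+10\le33n^2$. By Theorem 1, applied to the vertex $\Psi(x)$, the point $\Psi^q(x)$ is a pattern $x^\nu$ for $q\ge33n^2$. Hence $x\in D_\rho^q(x^\nu)$. Together with Lemma 1, this proves (b). The first inequality in (c) is (12), and the second follows from $d_Y\le d\le d_Y+p$.

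For (d), put $s=2x-1$ and $y=\Psi(x)$, and consider the indices $j\in Y$ with $s_j=\pm1$. The corresponding vertices $-s_j\omega^j$ are distinct, so at most one has $\ell_1$ distance less than $1$ from $s_A$. For every other such $j$, equation (10) gives $s_ju_j(s)\ge1/2$, and hence $y_j=x_j$. Therefore

$$d_Y(y,x^\nu)\le d_Y(x,x^\nu)+1.$$

If $y$ reaches $x^\mu$, then (12) gives

$$d_Y(x^\mu,x^\nu)\le2d_Y(y,x^\nu)+8\le2d_Y(x,x^\nu)+10.$$

The hypothesis of (d) forces $\mu=\nu$. ■

As $\varepsilon\to0$, these weights grow only like $\ln(1/\varepsilon)$. Hence the hypotheses of Theorems 2–4 in Niijima (1996), namely his conditions $\kappa<1$, (29) and (32), also hold for small $\varepsilon$.

Some real inputs must be excluded in (b) when $m\ge2$. Indeed, the basins are disjoint open sets, and cannot cover the connected cube.

A suitable choice of $Y$ gives a radius of attraction close to half the minimum distance.

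**COROLLARY.** In Theorem 2, let $m\ge2$ and $d=\min_{\mu\ne\nu}d(x^\mu,x^\nu)$. The set $Y$ can be chosen so that, for every $\nu$ and $q\ge33n^2$, the domain $D_\rho^q(x^\nu)$ contains every $x\in\Gamma$ with

$$d(x,x^\nu)<R:=\frac12\left[\Bigl(1-\frac pn\Bigr)d-\sqrt{d\ln m}\right]-5 .$$

*Proof.* We may assume $R>0$. Choose $P$ uniformly among the sets of size $p$. Suppose two patterns differ in $l$ coordinates. The number of these lying in $P$ is distributed as the number of marked objects in a sample of size $l$, drawn without replacement from $n$ objects of which $p$ are marked. By Hoeffding (1963), it exceeds $pl/n+t$ with probability at most $\exp(-2t^2/l)$.

Take $t=\sqrt{l\ln m}$. There are fewer than $m^2/2$ pairs, so with probability greater than $1/2$ every pair satisfies

$$d_Y(x^\mu,x^\nu)\ge\Bigl(1-\frac pn\Bigr)l-\sqrt{l\ln m},\qquad l=d(x^\mu,x^\nu).$$

The right side increases with $l$ wherever it is positive, and so is at least $2R+10$. Apply Theorem 2(d). ■

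If $m=o(n)$ and $d/\ln m\to\infty$, then $R=(1/2-o(1))d$. No recall procedure can correct $\lceil d/2\rceil$ errors in every pattern, since two Hamming balls of that radius intersect.

For $m\le\beta n$ independent uniform patterns, with fixed $\beta<1/7$, we have $d\ge(1/2-o(1))n$ with probability tending to one. The corollary then gives $R\ge((1-7\beta)/4-o(1))n$.

## 5. LIMIT ON THE NUMBER OF PATTERNS

We show that the order of the bound on $m$ cannot be improved. The proof adapts the parity argument of Jeroslow (1975).

**THEOREM 3.** For each $n\ge5$ there is a set of at most $4n$ binary patterns with the following property. Every network (1) satisfying (2) at all these patterns also satisfies (2) at a vertex $v$ that is not stored. If (3) holds, then $v$ lies in no extended domain of a stored pattern.

*Proof.* Put $l=\lfloor\log_2n\rfloor+3$, so that $l\le n$ and $2n<2^{l-1}\le4n$. Divide the coordinates into $l$ nonempty blocks. Call a vertex that is constant on each block *even* or *odd*, according to its number of blocks of ones. Store the $2^{l-1}$ even vertices.

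For $1\le i\le n$ and $e\in\{0,1\}$, let

$$V_{i,e}=\{v\in\{0,1\}^n\mid v_i=e,\ \ (2e-1)(W_i\cdot v-\theta_i)<\alpha\}.$$

This set contains no even vertex. Suppose it contains two distinct odd vertices $v,v'$. Exchange their values on one block where they differ. This produces even vertices $w,w'$ with $w_i=w_i'=e$ and $w+w'=v+v'$. By linearity, one of $w,w'$ belongs to $V_{i,e}$, a contradiction.

The $2n$ sets $V_{i,e}$ thus contain at most $2n$ odd vertices altogether. Some odd vertex $v$ lies in none of them, and so satisfies (2). Under (3), Lemma 1 shows that $D_\rho(v)$ is disjoint from all extended domains of the stored patterns. ■

## 6. CONCLUDING REMARKS

Consider networks satisfying the associative and invariance conditions. By Theorems 2 and 3, the largest $M$ such that every set of at most $M$ patterns can be stored, with extended domains covering all binary inputs, satisfies

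$$(1/7-o(1))\,n\le M<4n.$$

Throughout the range of Theorem 2, recall from a binary input finds a nearest pattern up to an additive error $O(m+\log n)$. We have not determined the best constant in $M$, nor whether this additive error is necessary.

The result concerns what a single layer can do, and is not a practical replacement for Niijima's learning method. His example with $m=26$ and $n=100$ lies outside its range. The required $\varepsilon$ depends on the patterns and on $n,Y,\rho,\eta,\Gamma$. We make no claim about real inputs outside the covered set, or about asynchronous updates. Our recall time is also much longer than the $O(\log\log n)$ steps obtained by Komlós and Paturi (1988) for fewer, random patterns. We do not know whether the same domains can be obtained with symmetric weights, with weights of polynomial magnitude, or in polylogarithmic time.

## REFERENCES

- Baum, E. B., Moody, J. & Wilczek, F. (1988). Internal representations for associative memory. *Biological Cybernetics*, **59**, 217-228.
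- Chaudhuri, R. & Fiete, I. (2017). Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019.
- Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, **14**, 326-334.
- Demircigil, M., Heusel, J., Löwe, M., Upgang, S. & Vermet, F. (2017). On a model of associative memory with huge storage capacity. *Journal of Statistical Physics*, **168**, 288-299.
- Gardner, E. (1988). The space of interactions in neural network models. *Journal of Physics A*, **21**, 257-270.
- Hillar, C. & Tran, N. M. (2014). Robust exponential memory in Hopfield networks. arXiv:1411.4625.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13-30.
- Jeroslow, R. G. (1975). On defining sets of vertices of the hypercube by linear inequalities. *Discrete Mathematics*, **11**, 119-124.
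- Kanter, I. & Sompolinsky, H. (1987). Associative recall of memory without errors. *Physical Review A*, **35**, 380-392.
- Kepler, T. B. & Abbott, L. F. (1988). Domains of attraction in neural networks. *Journal de Physique*, **49**, 1657-1662.
- Komlós, J. & Paturi, R. (1988). Convergence results in an associative memory model. *Neural Networks*, **1**, 239-250.
- Lippmann, R. P. (1987). An introduction to computing with neural nets. *IEEE ASSP Magazine*, **4**(2), 4-22.
- McEliece, R. J., Posner, E. C., Rodemich, E. R. & Venkatesh, S. S. (1987). The capacity of the Hopfield associative memory. *IEEE Trans. Inform. Theory*, **33**, 461-482.
- Newman, C. M. (1988). Memory capacity in neural network models: Rigorous lower bounds. *Neural Networks*, **1**, 223-238.
- Niijima, K. (1996). Learning of associative memory networks based upon cone-like domains of attraction. *DOI Technical Report*, **126**, Kyushu University.
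- Orponen, P. (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, **8**, 403-415.
- Salavati, A. H. & Karbasi, A. (2012). Multi-level error-resilient neural networks with learning. arXiv:1202.2770.
- Stojnic, M. (2024). Capacity of the Hebbian-Hopfield network associative memory. arXiv:2403.01907.
- Stojnic, M. (2026). Capacity of dreaming Hopfield dynamics – an RDT view. arXiv:2612.07754.
- Venkatesh, S. S. & Psaltis, D. (1989). Linear and logarithmic capacities in associative neural networks. *IEEE Trans. Inform. Theory*, **35**, 558-568.
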